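# Self-organized multicriticality of arbitrary order due to firing threshold adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girardi-Schappo *et al.* used two homeostatic mechanisms to hold an excitatory/inhibitory network near an ordinary critical point, and asked what these mechanisms would do with heavy-tailed synapses. We study diluted networks in which every neuron receives the same generic list of excitatory and inhibitory weights, such as a heavy-tailed one. We prove that threshold adaptation alone reaches a critical point of any prescribed order $k$. The undriven mean-field map becomes $\rho\mapsto\rho-a\rho^k+\cdots$, so one rule meets $k-1$ conditions exactly. This requires a large gain and in-degree, a low target rate $r$ and a drive of order $r^k$, but no equality between parameters. Convergence is proved from silence with equal, sufficiently high thresholds, in the limit of infinite size and then slow adaptation. It holds for frozen wiring without refractoriness and for continually redrawn wiring with refractoriness, and the resulting activity is asynchronous and irregular. We also bound how far the effect can go. For a Cauchy-like list, large in-degree and all but countably many large gains $\Gamma$, the highest attainable order is $\Theta(\log\log\Gamma)$.

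---

Neuronal avalanches [1] suggest that cortical networks work near an absorbing phase transition. Slow feedback can bring a network close to such a transition, where it typically hovers [2,3]. The usual design assigns one feedback loop to each condition that defines the transition. Girardi-Schappo *et al.* [4] thus combine inhibitory depression, which acts on the coupling, with threshold adaptation, which acts on the field. Their network stays near a directed percolation (DP) point and fires in an asynchronous irregular (AI) way. They leave open whether these mechanisms would also make criticality an attractor for heavy-tailed synapses [5].

This raises two questions: (i) how many critical conditions can a single homeostatic rule enforce, and (ii) what limits that number?

For the first, we show that the threshold rule of Ref. [4] can enforce arbitrarily many. The response of a sharp threshold neuron to independent inputs of rate $\rho$ is a polynomial in $\rho$ with integer coefficients. A neuron that matches its own low rate to that of its inputs must get the first few coefficients nearly right, and an integer that is nearly right is exactly right. Weak synapses of both signs guarantee that the required integers are all available.

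For the second, we show that the limit is the neuronal gain. For a Cauchy-like list of weights, order $k$ requires a gain doubly exponential in $k$, countably many exceptional gains aside, and a doubly exponential gain suffices.

The closest earlier work is that of Sormunen, Gross and Saramäki [6]. They showed by simulation that two plasticity mechanisms bring an oscillator network to a codimension-two point, and proposed higher orders as future work. Their point joins two different bifurcations, whereas ours is a single bifurcation of high degeneracy, of the kind that begins with tricritical DP [7]. Rate homeostasis under weak drive is known to push the branching ratio towards one [8,9], which is the first of our conditions. Nonlinear terms have been removed by design [10], or by symmetry in the hand-tuned Cauchy network [5], and prescribed threshold distributions change the exponents of that network [11]. We know of no earlier feedback rule that reaches unbounded codimension.

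We begin with the model and its mean-field map. We then locate the homeostatic equilibria and obtain their exponents, their currents and the gain they require. Last, we prove that the stochastic adaptive network converges to them.

## The Model

Let $w_1,w_2,\dots$ be nonzero real numbers. For a finite set $A$ write $w(A)=\sum_{n\in A}w_n$, and call this a *$j$-sum* if $|A|=j$. The list is *admissible* if:

- (A1) it has infinitely many weights of each sign;
- (A2) the series $\sum w_n$ and $\sum w_n^2$ converge;
- (A3) distinct finite sets have distinct sums.

For example, take $w_n=\pm T_n^{-1/\alpha}$, with independent fair signs, $T_n$ the points of a unit Poisson process, and $0<\alpha<2$. This list is almost surely admissible. For $\alpha=1$ it is, up to scale, the limiting list of weights onto one neuron of the Cauchy network [5]. Another almost surely admissible example with the same tail is the *harmonic list*

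$$
w_n=\frac{(-1)^{n+1}}{n+U_n},\qquad U_n\ \text{independent and uniform on }[0,1].\tag{1}
$$

The network has $N$ neurons, divided in fixed positive proportions into excitatory and inhibitory ones. Every neuron $i$ has $K$ inputs, with weights $w_1,\dots,w_K$. The source $j_n(i)$ of input $n$ is drawn uniformly and independently, from the excitatory population if $w_n>0$ and from the inhibitory one otherwise.

Let $X_i[t]\in\{0,1\}$ indicate a spike. Given the past, neurons fire independently, with

$$
V_i[t]=\sum_{n\le K}w_nX_{j_n(i)}[t-1],
$$

$$
\mathbb P(X_i[t]=1)=\big(1-\kappa X_i[t-1]\big)\Big[\nu+(1-\nu)\,\Phi\big(V_i[t]-\theta_i[t]\big)\Big].\tag{2}
$$

Here $\Phi(v)=\min(1,\Gamma v_+)$ is the firing function of Ref. [4], $\Gamma$ is the gain, and the drive $\nu$ is a probability of spontaneous firing. We treat two versions together.

- In the *frozen* version the wiring is drawn once and $\kappa=0$. There is no refractory period, as in Ref. [5].
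- In the *redrawn* version the wiring is drawn afresh at every step and $\kappa=1$. This keeps the one-step refractory period of Ref. [4].

## Homeostatic mechanism

Synapses do not adapt. Thresholds are positive and follow Eq. (7) of Ref. [4],

$$
\theta_i[t+1]=\theta_i[t]\big(1-1/\tau+uX_i[t]\big).
$$

In that work the firing function sees the population average of the thresholds. Here each neuron uses its own, so the rule is local. Taking logarithms gives

$$
\log\theta_i[t+1]=\log\theta_i[t]+b\,(X_i[t]-r),\tag{3}
$$

where $e^{-br}=1-1/\tau$ and $e^{b(1-r)}=1-1/\tau+u$. Thus $r$ is the target rate and $b$ is the speed of adaptation. Slow adaptation means $b\to0$ at fixed $r$, so that $\tau\to\infty$ and $u\tau\to1/r$.

## Order and control parameters

The order parameter is the firing density $\rho$. As $N\to\infty$ at fixed $K$, the inputs of a neuron become independent [12]; we recall the argument in the proof of Theorem 3. With all thresholds held at $\theta$, the density obeys $\rho[t+1]=F(\theta,\rho[t])$, where

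$$
F=\nu(1-\kappa\rho)+(1-\nu)F_0,\qquad F_0=(1-\kappa\rho)f,\qquad f(\theta,\rho)=\mathbb E\,\Phi\Big(\sum_{n\le K}w_nB_n-\theta\Big),\tag{4}
$$

and the $B_n$ are independent Bernoulli variables of mean $\rho$. These functions are polynomials in $\rho$, and are continuous and nonincreasing in $\theta$.

We call $\theta$ a *critical point of order $k$* if the undriven map satisfies

$$
F_0(\theta,\rho)=\rho-a\rho^k+O(\rho^{k+1}),\qquad a>0.
$$

This imposes $k-1$ equalities on the coefficients. Order 2 is mean-field DP, and order 3 is tricritical. By Eq. (3), the homeostatic equilibria form the set

$$
\mathcal E=\{\theta>0:F(\theta,r)=r\}.
$$

For comparison, the map of Ref. [4] is $(1-\rho)\Gamma(W\rho+h)$ in its active range, with coupling $W$ and field $h$. Its critical point has order 2. At a fixed point $r>0$ with $h\ge0$, its slope falls short of one by

$$
\frac r{1-r}+\frac{(1-r)\Gamma h}{r}\ \ge\ r.\tag{5}
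$$

## Mean-field calculations

A small example shows the cancellation at work. Take weights $10,6,3,-2$ and a hard threshold between 8 and 9. The neuron copies its first input, with two exceptions: the pattern $\{6,3\}$ fires it and the pattern $\{10,-2\}$ does not. These patterns are equally likely, so $f=\rho$ on a whole interval of thresholds.

In general, $\Phi(v-\theta)$ is the average of $\mathbf 1\{v>x\}$ over $x$ in the *window* $\Omega_\theta=(\theta,\theta+1/\Gamma)$. Write $\langle\cdot\rangle_\theta$ for this average. For $\theta>0$, inclusion–exclusion gives

$$
f(\theta,\rho)=\sum_{j=1}^K\langle c_j^K\rangle_\theta\,\rho^j,\tag{6}
$$

with the integer-valued functions

$$
c_j^K(x)=\sum_{\substack{A\subset\{1,\dots,K\}\\|A|=j}}\Delta_A(x),\qquad 
\Delta_A(x)=\sum_{B\subset A}(-1)^{|A\setminus B|}\,\mathbf 1\{w(B)>x\}.
$$

Let $\mathcal S_j$ be the set of sums of at most $j$ weights, including $0$. Suppose $|A|=j$ and some $n\in A$ has $|w_n|<\operatorname{dist}(x,\mathcal S_{j-1})$. Pairing $B$ with $B\cup\{n\}$ then shows that $\Delta_A(x)=0$. Since $w_n\to0$, at any $x$ with $\operatorname{dist}(x,\mathcal S_{j-1})>0$ only finitely many sets contribute. There $c_j^K(x)$ is eventually constant in $K$, and we call its final value $c_j(x)$.

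To have $F_0=\rho$ we would need $f=\rho/(1-\kappa\rho)$. The *target values* of the coefficients are therefore $1,\kappa,\kappa,\dots$

**Lemma 1.** *For an admissible list there are open intervals $(0,\infty)\supset I_1\supset I_2\supset\cdots$ with these properties. The interval $I_j$ is disjoint from $\mathcal S_j$, its ends are $j$-sums, and $c_j$ takes its target value on it. On $I_j$ the function $c_{j+1}$ is a staircase that descends from $+\infty$ to $-\infty$, dropping by one at each $(j+1)$-sum.*

*Proof.* For $x>0$, $c_1(x)$ counts the weights above $x$. Let $I_1$ be the interval between the two largest positive weights.

Suppose $I_j$ has been constructed. If $|A|=j+1$, every term of $\Delta_A$ except $\mathbf 1\{w(A)>x\}$ is constant on $I_j$. For $x<x'$ in $I_j$, therefore,

$$
c_{j+1}(x)-c_{j+1}(x')=\#\{A:\ |A|=j+1,\ x<w(A)\le x'\}.
$$

The left side is finite, so the $(j+1)$-sums do not accumulate inside $I_j$. By (A3), each produces a drop of exactly one.

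They do accumulate at both ends. By (A1), we can add arbitrarily small positive weights to the left end and arbitrarily small negative weights to the right end. Hence $c_{j+1}$ takes every integer value, each between two consecutive $(j+1)$-sums. Let $I_{j+1}$ be the open step on which it equals $\kappa$. ∎

We need the resulting expansion to be uniform in $K$, even when $\sum|w_n|=\infty$.

**Lemma 2.** *Fix an admissible list, $k\ge2$ and a compact interval $J\subset I_{k-1}$. There is $K_0$ such that, for each fixed $\Gamma$, as $\rho\to0$,*

$$
F_0=\rho-a(\theta)\rho^k+O(\rho^{k+1/2}),\qquad \partial_\rho F_0=1-k\,a(\theta)\rho^{k-1}+O(\rho^{k-1/2}),\tag{7}
$$

*where $a(\theta)=\kappa-\langle c_k\rangle_\theta$. The errors are uniform over $K\ge K_0$ and over $\theta$ with $\Omega_\theta\subset J$.*

*Proof.* Let $\eta=\operatorname{dist}(J,\mathcal S_{k-1})>0$, and choose $K_0$ so that $|w_n|\le\eta/(4k)$ for $n>K_0$. With sums over $K_0<n\le K$, put

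$$
Z=\sum w_nB_n,\qquad m=\sum w_n,\qquad v=\sum w_n^2 .
$$

By (A2), $m$ and $v$ are bounded uniformly in $K$, so $\mathbb E|Z|=O(\rho^{1/2})$.

For $\zeta=\pm(2k/\eta)\log(1/\rho)$ and $n>K_0$ we have $e^{|\zeta w_n|}\le\rho^{-1/2}$. Hence

$$
\log\mathbb Ee^{\zeta Z}\le\rho\sum(e^{\zeta w_n}-1)\le\rho|\zeta m|+\tfrac12\rho^{1/2}\zeta^2v=O(1),
$$

and Markov's inequality gives

$$
\mathbb P(|Z|\ge\eta)=O(\rho^{2k}).\tag{8}
$$

Next let $P_x=\mathbb P(Z>x)$, and let $q_n$ be the probability that flipping $B_n$ changes $\mathbf 1\{Z>x\}$. With $Z_n=Z-w_nB_n$,

$$
\partial_\rho\mathbb E(Z-x)_+=\sum\mathbb E\big[(Z_n+w_n-x)_+-(Z_n-x)_+\big].
$$

The $n$th term differs from $w_nP_x$ by at most $|w_n|q_n$. Also $\rho(1-\rho)\sum|w_n|q_n=\operatorname{Cov}(Z,\mathbf 1\{Z>x\})$. The Cauchy–Schwarz inequality then gives

$$
\big|\partial_\rho\mathbb E(Z-x)_+-mP_x\big|\le\sqrt{\frac{v\,P_x(1-P_x)}{\rho(1-\rho)}}.\tag{9}
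$$

This applies to $\Phi$ because $\Phi(z)=\Gamma z_+-\Gamma(z-1/\Gamma)_+$.

Now condition on the first $K_0$ inputs:

$$
f=\sum_{A\subset\{1,\dots,K_0\}}\rho^{|A|}(1-\rho)^{K_0-|A|}\big[\Phi(w(A)-\theta)+e_A(\rho)\big],
$$

where $e_A=\mathbb E\,\Phi(w(A)+Z-\theta)-\Phi(w(A)-\theta)$.

If $|A|<k$, then $w(A)$ is at distance at least $\eta$ from the window. Equations (8) and (9) give $e_A=O(\rho^{2k})$ and $e_A'=O(\rho^{k-1/2})$. If $|A|\ge k$, then $|e_A|\le\Gamma\,\mathbb E|Z|=O(\rho^{1/2})$, and Eq. (9) gives $e_A'=O(\rho^{-1/2})$. So the terms $e_A$ contribute $O(\rho^{k+1/2})$ to $f$ and $O(\rho^{k-1/2})$ to $\partial_\rho f$.

What remains is the polynomial (6) with $K=K_0$, whose coefficients are bounded. On $J$ we have $c_j^{K_0}=c_j$ for $j\le k$, since the omitted weights have modulus less than $\eta$. By Lemma 1 this polynomial is

$$
\rho+\kappa\sum_{j=2}^{k-1}\rho^j+\langle c_k\rangle_\theta\,\rho^k+O(\rho^{k+1}).
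$$

Multiplying by $1-\kappa\rho$ gives Eq. (7). ∎

**Theorem 1 (the equilibria are multicritical).** *Fix an admissible list, either version of the model, an integer $k\ge2$ and $\Lambda\ge1$. There are $\Gamma_0$ and $K_0$, and for each $\Gamma\ge\Gamma_0$ there is $r_0>0$, such that the following holds whenever*

$$
K\ge K_0,\qquad 0<r<r_0,\qquad \nu=\lambda r^k\ \text{ with }\ \Lambda^{-1}\le\lambda\le\Lambda .
$$

*The set $\mathcal E$ is a nonempty compact interval, possibly a single point. It lies inside an open interval $(\theta_-,\theta_+)$ of critical points of order $k$. For $\theta\in\mathcal E$,*

$$
a(\theta)=\lambda+O(r^{1/2}),\qquad 1-\partial_\rho F(\theta,r)=k\lambda r^{k-1}\big[1+O(r^{1/2})\big],\tag{10}
$$

*uniformly in $K$ and $\lambda$.*

*Proof.* Let $L=\lceil2\Lambda\rceil$. For $j\ge1$, let $H_j$ be the closure of $\{x\in I_j:\kappa-L\le c_{j+1}(x)\le\kappa\}$. By Lemma 1, $H_j$ is a compact interval at some distance $d_j>0$ from the ends of $I_j$. Apply Lemma 2 with $J$ the closed $d_{k-1}/2$-neighborhood of $H_{k-1}$, and put

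$$
\Gamma_0=2/d_{k-1}.\tag{11}
$$

As the window slides across $J$, the continuous nondecreasing function $a(\theta)$ goes from at most $0$ to at least $2\Lambda$. Choose $\theta_-<\theta_+$ with $a(\theta_-)=\lambda/2$ and $a(\theta_+)=2\lambda$. Since $F_0$ is a polynomial, Eq. (7) shows that every threshold between them is a critical point of order $k$.

For $\theta\in[\theta_-,\theta_+]$ and $\rho\le2r$, Eqs. (4) and (7) give

$$
\begin{aligned}
F-\rho&=\lambda r^k-a(\theta)\rho^k+O(r^{k+1/2}),\\
\partial_\rho F&=(1-\nu)\big[1-k\,a(\theta)\rho^{k-1}+O(\rho^{k-1/2})\big]-\kappa\nu .
\end{aligned}\tag{12}
$$

For small $r$ we obtain $F(\theta_-,r)>r>F(\theta_+,r)$. Continuity and monotonicity in $\theta$ give the claim about $\mathcal E$. Setting $\rho=r$ in Eq. (12) gives Eq. (10). ∎

## Critical exponents

Hold the thresholds at some $\theta\in\mathcal E$. By Eq. (10), small perturbations of the rate relax in a time of order $r^{1-k}$. The gap of at least $r$ in Eq. (5) has been replaced by an arbitrarily high power of $r$.

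The other exponents follow from the normal form. If the drive is now varied, with the thresholds still fixed, the low stationary density is $\rho^*\sim(\nu/a)^{1/k}$ as $\nu\to0$. Without drive, a small density decays as $\rho[t]\sim[(k-1)at]^{-1/(k-1)}$. The field exponent is thus $\delta_h=k$ and the decay exponent is $1/(k-1)$. The DP values are 2 and 1.

The avalanche exponents are unchanged. Remove the drive and start one excitatory spike in a silent network. As $N\to\infty$, with probability tending to one, no neuron receives two spikes during any fixed number of steps. Because $\Omega_\theta\subset I_1$, a lone spike fires its target if and only if it arrives through the largest positive weight. These synapses are the "autocrat" connections of Ref. [5].

Each excitatory neuron supplies that weight to an asymptotically Poisson number of excitatory neurons, with mean one. The excitatory spikes therefore form a critical Poisson branching process. Its size $S$ and duration $D$ have the classical laws [13]

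$$
\mathbb P(S=n)=\frac{e^{-n}n^{n-1}}{n!}\sim\frac{n^{-3/2}}{\sqrt{2\pi}},\qquad \mathbb P(D>t)\sim\frac2t .
$$

These correspond to the size and duration exponents $3/2$ and $2$ of Ref. [4].

## Synaptic currents

At equilibrium the mean excitatory current is $r\sum_{n\le K}(w_n)_+$, and the mean net current is $r\sum_{n\le K}w_n$. Suppose $\sum|w_n|=\infty$, as holds for the harmonic list and for the Poisson lists with $1\le\alpha<2$. Then the ratio of net to excitatory current tends to zero as $K\to\infty$. Since $r_0$ does not depend on $K$, arbitrarily tight balance coexists with order $k$ at a fixed firing rate. This balance comes from (A2) and is not created by adaptation.

What adaptation balances is the number of input patterns of each kind. For $x\in I_1$,

$$
c_2(x)=\#\{\text{pairs of subthreshold weights with sum}>x\}-\#\{n:\ w_{\max}+w_n\le x\}.
$$

The condition $c_2=\kappa$ says that spikes gained by coincident excitation exactly replace those lost to inhibitory vetoes and refractoriness. The higher conditions are the analogous identities for larger groups of inputs.

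Inhibition cannot be dropped. Take positive weights $w_1>\dots>w_K$ with $w_2+w_4>w_1$, and let $\Gamma(w_1-w_2)\ge1$. The condition $\langle c_1^K\rangle_\theta=1$ forces $\Omega_\theta\subset(w_2,w_1)$, where $c_2^K\ge2$. The quadratic coefficient of $F_0$ is then positive, so there is no critical point of any order.

## Gain and attainable order

The intervals $I_j$ shrink quickly, and a soft threshold cannot resolve them all. The next theorem measures this. It also shows that tuning the threshold by hand improves the order by at most a constant factor.

**Theorem 2 (the price in gain).** *For the harmonic list (1), the following hold almost surely in both versions.*

*(a) Theorem 1 holds with $\Gamma_0\le\exp(C^k)$, where $C$ depends only on the list and on $\Lambda$.*

*(b) Let $\Gamma$ be large and outside a certain countable set. For all $K$ large enough in terms of $\Gamma$, no threshold $\theta>0$ is a critical point of order greater than $\log_2\log\Gamma+C'$, where $C'$ is an absolute constant.*

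Write $\ell_j$ for the length of $I_j$.

*Proof of (a).* Almost surely there is $c>0$ such that all distinct finite sets $A,B$ satisfy

$$
|w(A)-w(B)|\ge c\prod_{n\in A\cup B}(n+1)^{-4}.\tag{13}
$$

To see this, it suffices to treat disjoint sets. The density of $w_n$ is at most $(n+1)^2$, so a given pair violates Eq. (13) with probability at most $2c\prod_{A\cup B}(n+1)^{-2}$. The sum over pairs is at most $2c\prod_n[1+2(n+1)^{-2}]$, which vanishes as $c\to0$.

Next let $A=\{n_1<\dots<n_m\}$. If $w(A)=x$ or $\Delta_A(x)\ne0$, then

$$
n_i\le m/\operatorname{dist}(x,\mathcal S_{i-1})\qquad\text{for all }i\le m.\tag{14}
$$

Otherwise the weights indexed by $n_i,\dots,n_m$ would have total modulus less than $\operatorname{dist}(x,\mathcal S_{i-1})$. They could not move any sum of the earlier weights onto or across $x$.

Put $d_0=w_3$, the left end of $I_1$, and $R_j=\prod_{i=0}^{j-1}d_i^{-1}$. Every point of $\overline{I_j}$ is at distance at least $d_i$ from $\mathcal S_i$, for each $i<j$. By Eq. (14), the set representing either end of $I_j$ has $\prod(n+1)\le(2j)^jR_j$. So Eq. (13) gives

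$$
\ell_j\ge c\,\big[(2j)^jR_j\big]^{-8}.
$$

At the midpoint of $I_j$, Eq. (14) and $|\Delta_A|\le2^{|A|}$ give

$$
|c_{j+1}|\le M_j:=(2j+2)^{j+1}\cdot2R_j/\ell_j .
$$

Hence at most $M_j+L$ drops of the staircase lie strictly between the midpoint and either end of $H_j$.

Suppose $d_j<\ell_j/2$, and say this distance is attained at the left end $w(A)$ of $I_j$. Every odd $n\notin A$ with $2/\ell_j<n<1/d_j-1$ produces one of those drops, at $w(A)+w_n$. At the right end the same holds with even $n$. In all cases,

$$
1/d_j\le2(M_j+L+j+2)+2/\ell_j .
$$

These bounds give $\log R_{j+1}\le C_1[\log R_j+j\log(2j)]$, and so $\log R_j\le C_2^{\,j}$. By Eq. (11), $\Gamma_0\le2R_k$. ∎

*Proof of (b).* We first bound $\ell_j$ from above, using the Fibonacci–Sylvester greedy algorithm. Let $x\in(1/4,1]$ be the right end of $I_j$. Add $w_7,w_9,\dots$ for as long as the sum stays below $x$. This uses at most $j_0$ terms, where $j_0$ is an absolute constant. It leaves a remainder $0<\delta\le1/9$ that is smaller than every weight used.

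Now repeatedly add the largest positive weight below the remainder. Reciprocals of consecutive positive weights differ by at most 3, so this weight is at least $\delta/(1+3\delta)$. The new remainder is at most $3\delta^2$ and is smaller than the weight just added, so no weight is used twice. Since $I_j$ avoids $\mathcal S_j$,

$$
\ell_j\le3^{-2^{\,j-j_0}}\qquad(j\ge j_0).\tag{15}
$$

Almost surely the weights are linearly independent over $\mathbb Q$. Exclude the countably many $\Gamma$ for which $\omega=1/\Gamma$ lies in their rational span. Take $\omega<\ell_1$, and let $j\ge2$ be defined by $\ell_j<\omega<\ell_{j-1}$. For large $\Gamma$, Eq. (15) gives $j\le\log_2\log\Gamma+j_0+1$. It remains to exclude orders above $j+1$.

Put $I_0=(0,\infty)$. For large $K$ and each $i\le j$, the function $c_i^K$ is nonincreasing on $I_{i-1}$, equals its target on $I_i$, and drops at both ends of $I_i$.

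Suppose $\theta$ has order above $j+1$. Then $\langle c_i^K\rangle_\theta$ equals its target for every $i\le j+1$. If $i\le j$ and $\Omega_\theta\subset I_{i-1}$, this forces the window either to lie in $I_i$ or to contain both ends of $I_i$. Comparing lengths, induction gives

$$
\overline{I_j}\subset\Omega_\theta\subset I_{j-1}.
$$

For $i=j$ and $i=j+1$, integrate the step function $c_i^K-\kappa$ over the window. The result is

$$
m_i\omega+Y_i-T_i\theta=0 .
$$

Here the integer $m_i$ is the last value of the step function, the integer $T_i$ is its total signed drop, and $Y_i$ is the sum of its jump locations weighted by their drops. We have $T_j\ge2$ and, summing over subsets of $\{1,\dots,K\}$,

$$
Y_j=\sum_{|A|=j,\ w(A)\in\Omega_\theta}w(A),\qquad Y_{j+1}=\sum_{|B|=j+1,\ w(B)\in\Omega_\theta}w(B)-(K-j)Y_j .
$$

Eliminating $\theta$ gives $T_j(m_{j+1}\omega+Y_{j+1})=T_{j+1}(m_j\omega+Y_j)$. By linear independence, each $w_n$ has the same coefficient on both sides. So every index that occurs in one of the sets $B$ must also occur in one of the sets $A$.

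We exhibit an index for which this fails. The window is at distance at least $\delta'=(\ell_{j-1}-\omega)/2$ from one end of $I_{j-1}$. Suppose it is the left end. Choose $n$ with $0<w_n<\min(\delta',\ell_j)$. The choice does not depend on $\theta$, so we may assume $n\le K$.

None of the sets $A$ contains $n$, since removing $n$ would leave a $(j-1)$-sum inside $I_{j-1}$. In particular, $n$ is not in the set representing the left end of $I_j$. Adding $n$ to that set gives a sum in $I_j$, and hence a set $B$ containing $n$. This is a contradiction. For the right end, use a small negative weight and the right end of $I_j$. ∎

## Homeostatic dynamics

We now return to the stochastic network (2)–(3), in which every threshold moves.

**Theorem 3 (self-organization).** *Take the parameters as in Theorem 1, with $r_0$ small enough. Start from silence, with all thresholds equal to any $\theta_0>\theta_-$. As $N\to\infty$, over any fixed time span, any fixed set of neurons converges in law to independent copies of one process $(X[t],\theta[t])$. Let $p_t$ be the probability that this process fires at time $t$, given its own past. Then, with $t=\lfloor s/b\rfloor$,*

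$$
\lim_{s\to\infty}\ \limsup_{b\to0}\ \mathbb E\left[\operatorname{dist}(\theta[t],\mathcal E)+\Big|p_t-r\,\frac{1-\kappa X[t-1]}{1-\kappa r}\Big|\right]=0 .
$$

In this limit, the threshold is itself a critical point of order $k$ with probability tending to one. The firing is AI in a strict sense: neurons are independent, and each is memoryless apart from its refractory step.

*Proof.* The history of a fixed set of neurons up to a fixed time involves a bounded number of uniformly drawn sources, sources of sources, and so on. With probability tending to one, all these neurons are distinct. This gives the independent limit, which is the same for both populations.

Put $\rho_t=\mathbb EX[t]$. In the frozen version, the $K$ inputs of the limit process are independent copies of $X$. In the redrawn version, the inputs at time $t$ are fresh independent Bernoulli variables of mean $\rho_t$.

*Concentration.* Fix $s$. From now on, $C$ may depend on everything except $b$ and $t$. Let $y[t]=\log\theta[t]$ have mean $\bar y_t$ and standard deviation $\sigma_t$, and put $\bar\theta_t=e^{\bar y_t}$. Let $t_*$ be the first time at which $\rho_t>2r$ or $\bar\theta_t\le\theta_-$. We claim that

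$$
\sigma_t\le C\sqrt b,\qquad|\rho_t-F(\bar\theta_t,\rho_{t-1})|\le C\sqrt b\qquad\text{for }1\le t\le\min(t_*,s/b).\tag{16}
$$

For $z\in[0,1]^K$, let $G(y;z)=\nu+(1-\nu)\,\mathbb E\,\Phi(\sum w_nB_n-e^y)$, where $B_n$ now has mean $z_n$. This is multilinear in $z$. It is $C$-Lipschitz in $y$ on the range $|y-y[0]|\le s$ allowed by Eq. (3).

In the frozen version, condition on the neuron's own past and on the histories of its inputs up to time $t-2$. The inputs at time $t-1$ are then independent, with a vector of probabilities $\mathbf p$ made of independent copies of $p_{t-1}$. So $p_t$ is a conditional expectation of $G(y[t];\mathbf p)$. Replacing $y[t]$ by $\bar y_t$ costs at most $C\sigma_t$ in $L^2$. By multilinearity, $G(\bar y_t;\mathbf p)$ has mean $\phi=F(\bar\theta_t,\rho_{t-1})$. Hence $|\rho_t-\phi|\le C\sigma_t$.

To control temporal correlations we use the standard orthogonal expansion of a multilinear function [14]. Put $\chi_t^2=\operatorname{Var}(p_t)/[\rho_t(1-\rho_t)]\le1$, with $\chi_0=0$. Write $G(\bar y_t;z)=\sum_Ag_A\prod_{n\in A}(z_n-\rho_{t-1})$. Then

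$$
\operatorname{Var}G(\bar y_t;\mathbf p)=\sum_{A\ne\emptyset}g_A^2(\operatorname{Var}p_{t-1})^{|A|}\le\chi_{t-1}^2\operatorname{Var}G(\bar y_t;\mathbf B)\le\chi_{t-1}^2(1-\nu)\phi(1-\phi).
$$

Here $\mathbf B$ is a vector of independent Bernoulli variables of mean $\rho_{t-1}$. The last step uses $\nu\le G\le1$, which bounds the variance by $(\phi-\nu)(1-\phi)$.

For $1\le t<t_*$ we have $\nu\le\rho_t\le2r$, and therefore

$$
\chi_t\le\sqrt{1-\nu}\,\chi_{t-1}+C\sigma_t.\tag{17}
$$

Split $X[j]-\rho_j$ into the martingale difference $X[j]-p_j$ and the remainder $p_j-\rho_j$. Equation (3) gives $\sigma_t\le b\sqrt t+b\sum_{j<t}\chi_j$. Summing Eq. (17), we obtain

$$
\sigma_t\le Cb\sqrt t+Cb\sum_{j<t}\sigma_j.\tag{18}
$$

In the redrawn version, $p_t=(1-X[t-1])\gamma_t+e_t$, where $\gamma_t=G(\bar y_t;\rho_{t-1},\dots,\rho_{t-1})$ and $\|e_t\|_2\le C\sigma_t$. Taking means again gives $|\rho_t-F(\bar\theta_t,\rho_{t-1})|\le C\sigma_t$. Moreover,

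$$
X[t]-\rho_t=-\gamma_t\big(X[t-1]-\rho_{t-1}\big)+(X[t]-p_t)+(e_t-\mathbb Ee_t).
$$

We have $\gamma_t\le1-(1-\nu)(1-2r)^K<1$, because only the drive can fire a neuron whose inputs are all silent. Solving the recursion expresses $\sum_{j<t}(X[j]-\rho_j)$ as a combination of the terms $X[j]-p_j$ and $e_j-\mathbb Ee_j$ with bounded deterministic coefficients. So Eq. (18) holds here too.

In both versions, Gronwall's inequality applied to Eq. (18) proves Eq. (16).

*Slow drift.* Take $r_0$ small enough, independently of $K$. By Eq. (12), for $\theta\in[\theta_-,\theta_+]$ the map $F(\theta,\cdot)$ sends $[0,2r]$ into $(0,2r)$, with slope between $0$ and $1-\nu$. Its fixed point $\rho^*(\theta)$ is continuous in $\theta$. It exceeds $r$ to the left of $\mathcal E$ and is below $r$ to the right. Put $\rho^*(\theta)=\rho^*(\theta_+)$ for $\theta>\theta_+$.

Let $z_t=\rho_t-\rho^*(\bar\theta_t)$. Consider times $t\le\min(t_*,s/b)$ with $\bar\theta_t>\theta_-$. The map $F$ is nonincreasing in $\theta$, and $\bar y_t$ moves by at most $b$ per step. So Eq. (16) gives, uniformly as $b\to0$,

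$$
(z_t)_+\le(1-\nu)(z_{t-1})_++o(1).\tag{19}
$$

When $\bar\theta_t\le\theta_+$, the same holds with absolute values in place of positive parts. Since $z_0<0$, we obtain $\rho_t\le\rho^*(\bar\theta_t)+o(1)<2r$.

Take $\epsilon>0$ so small that the $3\epsilon$-neighborhood of $\mathcal E$ lies in $(\theta_-,\theta_+)$. During the first $b^{-1/2}$ steps, $\bar\theta_t$ moves by $o(1)$. At any later time with $\bar\theta_t\le\max\mathcal E+2\epsilon$, the preceding $b^{-1/2}$ steps were spent below $\theta_+$. The two-sided form of Eq. (19) then gives $z_t=o(1)$.

Now $\bar y_{t+1}-\bar y_t=b(\rho_t-r)$. After the initial steps, whenever $\bar\theta_t$ is at distance at least $\epsilon$ from $\mathcal E$, its logarithm therefore moves towards $\log\mathcal E$ by at least $c_\epsilon b$ per step. The constant $c_\epsilon>0$ does not depend on $s$.

It follows that $\bar\theta_t$ never reaches $\theta_-$, so $t_*>s/b$ for small $b$. If $s$ is large in terms of $\epsilon$, then at $t=\lfloor s/b\rfloor$ the threshold $\bar\theta_t$ is within $2\epsilon$ of $\mathcal E$. Both $\rho_t$ and $\rho_{t-1}$ then equal $\rho^*(\bar\theta_t)+o(1)$, and $\rho^*(\bar\theta_t)\to r$ as $\epsilon\to0$.

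Together with $\sigma_t\to0$, this proves the claim about $\theta[t]$. The claim about $p_t$ follows in the frozen version from Eq. (17), which gives $\chi_t\to0$. In the redrawn version it follows from $\gamma_t=\rho_t/(1-\rho_{t-1})+o(1)$. ∎

## Discussion

Assigning one feedback loop to each critical condition presumes that the coefficients of the mean-field map vary smoothly and generically with the parameters. For sharp threshold neurons they do not. Each coefficient is constant on steps, and a step at one level contains a complete staircase for the next. A single threshold can therefore set many coefficients, and a low firing rate is enough to find the right step. The order is selected by the size of the drive relative to the target rate, which need only lie within the factor $\Lambda$ of $r^k$.

These results answer the heavy-tail question of Ref. [4] for diluted networks whose neurons share one list of weights. They do not cover the fully connected Cauchy network of Ref. [5], where every neuron has its own list. There $\Gamma_0$ and $r_0$ would vary between neurons, and we have no control over the exceptional ones. We also have not treated refractoriness with frozen wiring, unequal initial thresholds, or infinite times at fixed $b$ and $N$. Theorem 2 suggests that only the first few orders could be seen at realistic gains.

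## Concluding remarks

In the networks studied here, the threshold rule of Ref. [4] needs no accompanying synaptic plasticity. In the limits stated, it reaches an exact critical point of any prescribed order, keeps the AI firing and the avalanche exponents, and raises the field exponent from 2 to $k$. For the harmonic list at a generic large gain and large in-degree, the highest order grows as $\log\log\Gamma$, and no choice of threshold does better than a constant multiple of that.
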